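# How Much Convexification Does Hypergraph Matching Need? Sharp Thresholds for Gaussian Third-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Tudisco, Gautier and Hein solve third-order hypergraph matching by maximizing a multilinear form, to which they add a convexifying term of weight $\alpha$. Their justification is a chain of four statements, leading from a positive semidefinite Hessian to exactness of the multilinear problem. We ask at which weight each statement becomes true for a typical tensor. For two sets of $N$ points with independent standard Gaussian affinities, we determine all four thresholds as $N\to\infty$. The first is asymptotic to $\frac{27}{2}\sqrt N$. In units of $\frac{27}{4}\sqrt{\ln N}$, the others converge in probability to $4$, $2.271\ldots$ and $-1/\sqrt{12}$. The last threshold is negative, so in this model the multilinear problem is exact without convexification, with high probability. In contrast, a weight that secures the third statement, if kept throughout the run, makes block coordinate ascent from the all-ones vector return its first iterate. The score of that iterate is a vanishing fraction of the optimum.

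## 1 Introduction

Correspondences between two point sets can be found by comparing triangles, which leads to maximizing a cubic score over assignment matrices [3]. Nguyen et al. [1] replace the cubic by its trilinear form and update one argument at a time. The three arguments need not agree at a maximizer. They therefore add a term of weight $\alpha$ which makes the score convex on the assignment polytope and does not change the ranking of matchings.

The role of this weight is not well understood. The guarantees in [1] use a large explicit value. The implementation begins with $\alpha=0$, and the arguments often agree nevertheless. In [2] the same observation is read as evidence that the scores are nearly convex. The homotopy method of [1] is built around a third value, which is defined as a maximum over exponentially many tuples.

We determine how large the weight has to be when the affinities are independent Gaussians and the point sets have equal size. The answer depends strongly on the property required. Convexity needs a weight that grows polynomially. The inequality behind the ascent guarantee needs a much smaller one, but already that weight turns almost every matching into a fixed point. Exactness needs no weight, and even survives a term that pushes the arguments apart. Its threshold is attained asymptotically by three matchings that differ in only about $N^{3/4}$ rows. The proofs are in the appendix.

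### 1.1 Related Work

Banach [4] showed that a symmetric multilinear form and its polynomial have the same norm on a Euclidean ball. The results of [1], [2] replace the geometry of the ball by convexity of the score. A different penalty for hypergraph matching is studied in [5]. For second-order matching, Lyzinski et al. [6] compare relaxations on correlated random graphs. Closest in spirit is the work of Maron and Lipman [7], who show that a probabilistic substitute for concavity places local minima at vertices. These works relax to continuous variables. We know of no earlier determination of the thresholds of the multilinear formulation on random tensors.

The proofs borrow several ideas. The moment computation follows the random energy model [8], and the two-level bound in Appendix C follows its nonhierarchical generalization [9]. Boosting a weak second moment estimate by concentration is due to Frieze [10]. Contractions of Gaussian tensors are analyzed as random matrices in [11].

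### 1.2 Notation

We identify a binary vector with its support. For matchings $x,y$, let $d(x,y)$ be the number of rows in which they differ. For a tuple $t=(x,y,z)$ put
$$\Delta(t)=d(x,y)+d(y,z)+d(x,z).$$
The tuple is *homogeneous* if $\Delta(t)=0$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. We write
$$\ell=\ln N,\qquad \Omega=\sqrt{12\ell}\,N^2,\qquad \omega=\Omega/N,\qquad \tau=\tfrac{27}{4}\sqrt\ell .$$

## 2 Random Hypergraph Matching Formulation

Let $n=N^2$, and let $M\subset\{0,1\}^n$ be the set of $N\times N$ permutation matrices. A correspondence between two triangles is a set of three matrix entries in distinct rows and distinct columns. Let $H$ be the family of these sets, and let $(w_h)_{h\in H}$ be independent standard Gaussians. The symmetric affinity tensor has $\mathcal F_{efg}=w_{\{e,f,g\}}$ for $\{e,f,g\}\in H$ and is zero elsewhere. Put
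$$F(x,y,z)=\sum_{e,f,g}\mathcal F_{efg}\,x_ey_fz_g,\qquad S(x)=F(x,x,x),\qquad S^*=\max_{x\in M}S(x).$$

The modified form of [1] is $F_\alpha=F+\alpha G$, with score $S_\alpha$. Here
$$G(x,y,z)=\sum_{i=1}^n\langle\bar e_i,x\rangle\langle\bar e_i,y\rangle\langle\bar e_i,z\rangle,\qquad \bar e_i=\tfrac13\mathbf 1+\tfrac23e_i,$$
and the $e_i$ are the standard basis vectors. Theorem 3.3 of [1] shows that each of the following statements implies the next.

1. $\nabla^2S_\alpha(x)\succeq0$ for all $x\in M$.
2. $F_\alpha(x,y-z,y-z)\ge0$ for all $x,y,z\in M$.
3. $F_\alpha(x,y,z)\le\max\{S_\alpha(x),S_\alpha(y),S_\alpha(z)\}$ for all $x,y,z\in M$.
4. $\max_{M^3}F_\alpha=\max_MS_\alpha$.

Expanding $G$ gives, for $x\in M$ and $v\in\mathbb R^n$,
$$G(x,v,v)\ge\tfrac{4N}{27}|v|^2,\qquad G(x,v,v)=\tfrac4{27}\sum_e(N+2x_e)v_e^2\quad\text{if }\langle\mathbf 1,v\rangle=0. \tag{1}$$
It also gives, for $u\in M$ and $t=(x,y,z)\in M^3$,
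$$P(t):=G(u,u,u)-G(t)=\tfrac{4N}{27}\Delta(t)+\tfrac8{27}\big(N-|x\cap y\cap z|\big)=\big(1+O(1/N)\big)\frac{\omega\,\Delta(t)}{\sqrt{12}\,\tau}. \tag{2}$$
Hence statement $k$ holds exactly when $\alpha\ge\alpha_k$, for some real numbers $\alpha_1\ge\alpha_2\ge\alpha_3\ge\alpha_4$. In particular, with maxima over non-homogeneous tuples,
$$\alpha_3=\max_t\frac{F(t)-\max\{S(x),S(y),S(z)\}}{P(t)},\qquad \alpha_4=\max_t\frac{F(t)-S^*}{P(t)}. \tag{3}$$
The number $\alpha_3$ is the bound $\max\Lambda$ on which the homotopy method of [1] is based.

## 3 Thresholds for the Multilinear Framework

Define
$$R(q)=\frac{(2-q)(1+q)(5+4q+3q^2)}{2(1+q+q^2)},\qquad c_3=\max_{0\le q\le1}\sqrt{R(q)}=2.271\ldots$$

**Theorem 3.1.** *For the Gaussian tensor of Section 2, in probability,*
$$\frac{\alpha_1}{\sqrt N}\to\frac{27}2,\qquad \frac{\alpha_2}{\tau}\to4,\qquad \frac{\alpha_3}{\tau}\to c_3,\qquad \frac{\alpha_4}{\tau}\to-\frac1{\sqrt{12}} .$$

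The explicit weight of [1] is $\frac{27}{4}\max_e(\sum_{f,g}\mathcal F_{efg}^2)^{1/2}$. In this model it is asymptotic to $\frac{27}4N^2$, and so exceeds even $\alpha_1$ by a factor of order $N^{3/2}$.

### 3.1 Exactness without Convexification

The limit of $\alpha_4$ follows from (2), (3) and the next theorem, which determines what disagreement between the arguments costs.

**Theorem 3.2.** *Fix $\varepsilon>0$. For the Gaussian tensor of Section 2, w.h.p. $S^*=(1+o(1))\Omega$ and the following hold.*

1. *Every $t\in M^3$ satisfies $F(t)\le S^*-(\frac1{12}-\varepsilon)\,\omega\Delta(t)$.*
2. *Some $t\in M^3$ with $\Delta(t)\sim3N^{3/4}$ satisfies $F(t)\ge S^*-(\frac1{12}+\varepsilon)\,\omega\Delta(t)$.*

**Corollary 3.3.** *In the same model, w.h.p. every maximizer of $F$ over $M^3$ is homogeneous. This remains true if any constant $c\ge0$ is added to all $w_h$. For $c=4\sqrt\ell$ the resulting tensor is nonnegative w.h.p.*

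**Discussion.** A rough count explains the sign of $\alpha_4$. The squared maximum of a Gaussian family is at most proportional to its variance times the logarithm of its size. Relative to homogeneous tuples, this product is $\frac13\cdot2$ for tuples $(x,x,y)$ with $x,y$ disjoint, and $\frac16\cdot3$ for three disjoint matchings. Separating the arguments loses more variance than it gains in choice. For a bilinear form the corresponding product is $\frac12\cdot2=1$, so the count gives no margin at second order.

The count does not give the constant $\frac1{12}$. The tuples in part 2 come from a very good partial matching with three disjoint, almost equally good completions.

### 3.2 Block Coordinate Ascent with a Constant Weight

Algorithm 1 of [1] maximizes $F_\alpha$ over $x$, $y$ and $z$ in turn. When a sweep brings no gain, it selects the best of the three current matchings. It restarts from that matching if this increases $F_\alpha$, and returns it otherwise.

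**Theorem 3.4.** *Fix $\theta>\sqrt2$. For the Gaussian tensor of Section 2, w.h.p. the following hold for all $\alpha\ge\theta\tau$.*

1. *For all but an $o(1)$ fraction of the matchings $u$, the unique maximizer of $F_\alpha(\cdot,u,u)$ over $M$ is $u$.*
2. *Algorithm 1, run with the constant weight $\alpha$ from $x=y=z=\mathbf 1$, returns its first iterate $u=\arg\max_{M}F(\cdot,\mathbf 1,\mathbf 1)$, and $|S(u)|=o(S^*)$.*

Since $c_3>\sqrt2$, the theorem covers every weight for which statement 3 holds. That statement is what links ascent of the multilinear form to ascent of the score in [1]. In this model, a weight that enforces it for all tuples stops the search.

## 4 Conclusion and Outlook

For Gaussian affinities the four statements of [1] have four different thresholds, and exactness holds far from convexity. Agreement of the arguments at the optimum is therefore not, by itself, evidence of a convex score. Theorem 3.4 supports the practice of starting with a small weight.

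The results are asymptotic and concern independent affinities without a planted correspondence. Exactness is a statement about global maximizers: we do not show that the homotopy method finds a good matching. Planted models, outliers and higher orders remain to be studied.

## Appendix A: Gaussian Estimates

We use three standard facts about centered Gaussian families.

- **Concentration** [12]. If all variances are at most $\sigma^2$, the maximum deviates from its mean by $s$ in a given direction with probability at most $e^{-s^2/2\sigma^2}$.
- **Sudakov–Fernique** [12]. If $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.
- **Linear assignment** [13]. The best assignment in a $k\times k$ array of independent standard Gaussians has expected value $(1+o(1))k\sqrt{2\ln k}$. By concentration the same holds in probability.

A variance or covariance is *normalized* when divided by $6N^3$. For triples of vectors $t,t'$, let $[t,t']$ be the permanent of the matrix $(\langle t_i,t'_j\rangle)_{i,j\le3}$. Note also that at most $N^D$ matchings lie at distance $D$ from a given one.

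**Lemma A.1.** *For any triples $t^{(j)}$ and reals $c_j$,*
$$\operatorname{Var}\sum_jc_jF(t^{(j)})\le\sum_{j,k}c_jc_k[t^{(j)},t^{(k)}].$$
*Equality holds up to $O(N^2)$ if $\sum|c_j|=O(1)$ and all vectors are subsets of one union of three matchings.*

*Proof.* Let $\mathcal A$ be the sum over $j$ of $c_j$ times the six tensor products of the vectors of $t^{(j)}$. The right side is $\frac16\sum\mathcal A_{efg}^2$. The variance is the same sum restricted to $\{e,f,g\}\in H$. In the special case only $O(N^2)$ bounded nonzero terms are omitted. ∎

**Lemma A.2.** *Split a family of centered Gaussians into $N^{O(1)}$ classes. Suppose each class has at most $N^{EN}$ members, of normalized variance at most $V$, where $E$ and $V$ depend on the class. Then w.h.p. every member is at most $\Omega\sqrt{V(E+N^{-1/2})}$.*

*Proof.* A member exceeds $s\Omega$ with probability at most $N^{-Ns^2/V}$. Take a union bound. ∎

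Next we give a criterion for this bound to be attained. Fix $q\in[0,1)$, let $\delta=1-q$, and let $D=\delta N+O(1)$ be even. For $d(x,y)=D$, let $X(x,y)$ be a fixed linear combination of $S(x)$, $F(x,x,y)$, $F(x,y,y)$ and $S(y)$.

Consider a set containing $\zeta_0N$, $\zeta_1N$ and $\zeta_2N$ entries of $x\cap y$, $x\setminus y$ and $y\setminus x$. The terms of $X$ with $h$ inside this set have normalized variance $W(\zeta)+O(1/N)$, where $W$ is a cubic form with nonnegative coefficients. Put $V=W(q,\delta,\delta)$ and $\kappa=V/(1+\delta)$.

**Lemma A.3.** *If $W(\zeta)\le\kappa(\zeta_0+\zeta_1+\zeta_2)$ at the vertices of $[0,q]\times[0,\delta]^2$, then w.h.p. $\max X\ge(\sqrt{V(1+\delta)}-o(1))\Omega$.*

*Proof.* Since $W$ is convex in each variable, the hypothesis extends to the whole box. Let $U=x\cup y$ and $U'=x'\cup y'$. The covariance of $X(x,y)$ and $X(x',y')$ involves only sets $h\subset U\cap U'$. By Cauchy–Schwarz its normalized value is at most $\kappa|U\cap U'|/N+O(1/N)$. Thus
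$$\mathbb E\big(X(x,y)-X(x',y')\big)^2\ge6\kappa N^2|U\triangle U'|-O(N^2).$$
Adding independent Gaussians of variance $O(N^2)$ removes the error term and changes the expected maximum by $o(\Omega)$. By Sudakov–Fernique,
$$\mathbb E\max X\ge\sqrt{6\kappa}\,N\;\mathbb E\max_{x,y}\sum_{e\in U}g_e-o(\Omega),$$
with independent standard Gaussians $g_e$.

Choose $x\cap y$ optimally in a fixed square block of side $N-D$. Split the complementary square into four equal blocks, and assign two optimally to $x$ and two to $y$. This shows that the last expectation is at least $(1+\delta-o(1))N\sqrt{2\ell}$. Concentration completes the proof. ∎

We also need the optimum to much higher precision. Let $0\le r\le N^{3/4}$ and $k=N-r$. Call a partial matching with $k$ entries a *core*. There are $Z_r=\binom Nr^2k!$ cores $C$, and $S(C)$ has variance $\sigma_r^2=6k(k-1)(k-2)$. With $\bar\Phi$ the standard Gaussian tail, define $z_r$ and $L_r$ by
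$$Z_r\bar\Phi(z_r)=\ell,\qquad L_r=\sigma_rz_r.$$
Then $z_r^2/2=\ln Z_r+O(\ell)$, and $\ln Z_r=N\ell-N+o(N)$. Hence $L_r\sim\Omega$ and, for large $N$,
$$k(\ell-2)\le z_r^2/2\le k\ell. \tag{4}$$
We record two elementary inequalities:
$$\bar\Phi(z')\le\bar\Phi(z)e^{-(z'^2-z^2)/2}\quad(z'\ge z\ge0),\qquad \frac2{1+q^3}\ge1+\tfrac32(1-q)\quad(\tfrac12\le q\le1). \tag{5}$$

**Lemma A.4.** *For each core $C$ let $B_C$ be an event independent of $S(C)$, with probability $1-o(1)$ uniformly in $C$. The probability that some core satisfies both $B_C$ and $S(C)\ge L_r$ is at least*
$$\frac{1-o(1)}{1+\ell^{-1}\exp\big(10(r+1)N^{-1/4}\big)}.$$

*Proof.* Let $Y$ count these cores, so that $\mathbb EY\sim\ell$. We bound $\mathbb EY^2$, ignoring the events $B_C$. Write $z=z_r$. If two cores share $j=qk$ entries, their scores have correlation $0\le\rho\le q^3$.

*Overlaps $j\le k/2$.* A uniform core lies in a uniform permutation. So the fraction of pairs with overlap $j$ is at most $\binom kj(N-j)!/N!\le1/j!$. Bounding the bivariate log-density by its tangent plane at $(z,z)$ shows that both scores reach $L_r$ with probability at most
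$$\frac{(1+\rho)^2e^{-z^2/(1+\rho)}}{2\pi z^2\sqrt{1-\rho^2}}=(1+o(1))\,\bar\Phi(z)^2\,\frac{(1+\rho)^2}{\sqrt{1-\rho^2}}\,e^{z^2\rho/(1+\rho)}.$$
For $j\le\sqrt N$ this is $(1+o(1))\bar\Phi(z)^2$. For larger $j$, (4) gives
$$\frac{z^2\rho}{1+\rho}\le j\ell\,\frac{2q^2}{1+q^3}\le\tfrac49j\ell,\qquad\text{while}\qquad j!\ge e^{j(\ell/2-1)}.$$
In total these overlaps contribute at most $(1+o(1))\ell^2$.

*Overlaps $j=k-i>k/2$.* A given core has at most $N^i\binom{r+i}{i}^2$ such partners. Apply (4) and (5) to the mean of the two scores. Both reach $L_r$ with probability at most $\bar\Phi(z)(e^3N^{-3/2})^i$. With $\xi=e^{3/2}N^{-1/4}$, the contribution is at most
$$\ell\sum_{i\ge0}\binom{r+i}{i}^2\xi^{2i}\le\ell(1-\xi)^{-2(r+1)}\le\ell\exp\big(10(r+1)N^{-1/4}\big).$$
Now use $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

The case $r=0$ gives the lower bound in
$$L_0\le S^*\le L_0+\omega\qquad\text{w.h.p.} \tag{6}$$
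For the upper bound, (5) shows that the expected number of scores above $L_0+\omega$ is at most $\ell N^{-2+o(1)}$.

## Appendix B: Proof of the First Three Limits in Theorem 3.1

### B.1 The threshold $\alpha_1$

*Upper bound.* Fix $x\in M$ and put $X_v=F(x,v,v)/\sqrt N$ for unit vectors $v$. By Lemma A.1, $\operatorname{Var}X_v\le6$. Suppose $v,v'$ lie in the slice $\langle x,v\rangle=s\sqrt N$, and let $\rho=\langle v,v'\rangle$. The same lemma gives
$$\mathbb E(X_v-X_{v'})^2\le4(1-\rho^2)+8s^2(1-\rho)\le4(1+s^2)|v-v'|^2.$$
The slice is a sphere of radius $\sqrt{1-s^2}$. By Sudakov–Fernique the expected maximum over it is at most $2\sqrt{(1-s^4)n}\le2N$.

By concentration, w.h.p. $|X_v|\le2N+N^{3/4}$ for all $x\in M$ on all slices $s=\cos(j\pi/N)$, $0\le j\le N$. Every unit vector is within $\pi/N$ of such a slice. So all matrices $F(x,\cdot,\cdot)$ have norm at most $(2+o(1))N^{3/2}$, and (1) gives $\alpha_1\le(\frac{27}2+o(1))\sqrt N$.

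*Lower bound.* Fix $x$ and restrict $F(x,\cdot,\cdot)$ to the indices outside $x$. Its entries are independent up to symmetry. Their variances lie in $[N-4,N]$, except for at most $2N$ zeros per row.

Adding a matrix of expected squared Frobenius norm $O(N^4)=o(N^5)$ makes it a Gaussian Wigner matrix with variance $N$. By the semicircle law and the Hoffman–Wielandt inequality, w.h.p. the restricted matrix has two eigenvalues below $-(2-o(1))N^{3/2}$. The span of their eigenvectors contains a unit vector orthogonal to $\mathbf 1$. Applying (1) to it gives the matching bound. ∎

### B.2 The threshold $\alpha_2$

*Upper bound.* Let $v=y-z$ with $d(y,z)=\delta N>0$, and let $x$ contain $aN$ entries of the support of $v$. Then $a\le\delta$ and $|v|^2=2\delta N$. Lemma A.1 gives
$$\operatorname{Var}F(x,v,v)\le2N|v|^4+4\langle x,v\rangle^2|v|^2\le6N^3\cdot\tfrac43\delta^2(1+a).$$
There are at most $4^NN^{(3-a)N}$ such tuples, and $(1+a)(3-a)\le4$. By Lemma A.2, w.h.p. $-F(x,v,v)\le(4/\sqrt3+o(1))\delta\Omega$ for all tuples. Dividing by $G(x,v,v)\sim\frac8{27}\delta N^2$ gives $\alpha_2\le(4+o(1))\tau$.

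*Lower bound.* Apply Lemma A.3 with $q=0$ and $X=-F(x,y-x,y-x)$. Here
$$W(0,\zeta_1,\zeta_2)=\zeta_1^3+\tfrac43\zeta_1^2\zeta_2+\tfrac13\zeta_1\zeta_2^2,\qquad V=\tfrac83,\qquad\kappa=\tfrac43.$$
The hypothesis holds, so w.h.p. $\max X\ge(4/\sqrt3-o(1))\Omega$. ∎

### B.3 The threshold $\alpha_3$

For $q=1-\delta\in[0,1)$ set
$$\nu=\frac{1+q^2}{2(1+q+q^2)}\in[\tfrac13,\tfrac12],\qquad\mu=1-\nu,\qquad A=\delta^2\,\frac{(1+q)(5+4q+3q^2)}{6(1+q+q^2)}.$$
Then
$$R(q)=\frac{3(1+\delta)A}{\delta^2},\qquad A\ge\tfrac56\delta^2,\qquad A\ge\tfrac23(1+q)\delta^2.$$

*Upper bound.* Label a non-homogeneous tuple so that $d(x,y)=sN$ is its smallest distance. Write the other two as $(\delta\pm\eta)N$ with $\eta\ge0$. The triangle inequality and the labeling give $2\eta\le s\le\delta-\eta$. Hence $\eta^2\le s\delta/6$.

The numerator of $\alpha_3$ in (3) is at most
$$X=F(t)-\tfrac\mu2\big(S(x)+S(y)\big)-\nu S(z).$$
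Put $p=1-s\ge q$. By Lemma A.1 the normalized variance of $X$ is at most
$$\begin{aligned}Q={}&\tfrac16\big(1+p^2+2q^2+2\eta^2+2p(q^2-\eta^2)\big)-2\mu pq-2\nu(q^2-\eta^2)\\&+\tfrac12\mu^2(1+p^3)+\nu^2+2\mu\nu(q^3+3q\eta^2).\end{aligned}$$
At $s=\eta=0$ this equals $A$. In general,
$$Q-A=s\Big(2\mu q-\frac{\mu^2(1+p+p^2)}2-\frac{1+p+2q^2}6\Big)+\eta^2\Big(\frac s3+2\nu+6\mu\nu q\Big).$$
We have $1+p+p^2\ge3q$ and $2\mu-\frac32\mu^2\le\frac23$. So the first bracket is at most $\delta(2q-1)/6$. The second is at most $\delta/3+1+3q/2$. Therefore
$$Q-A\le\frac{s\delta}6\Big(\frac\delta3+\frac{7q}2\Big)\le\frac{s\delta(1+q)}3\le\frac{s}{2\delta}A.$$

Let $\lambda=1+s/(2\delta)$. Then $Q\le\lambda A$ and $\Delta(t)=2\lambda\delta N$. At most $N^{(1+\delta+s)N}\le N^{\lambda(1+\delta)N}$ tuples have the given distances. By Lemma A.2, w.h.p. all tuples satisfy
$$\frac{X}{\omega\Delta(t)}\le(1+o(1))\frac{\sqrt{A(1+\delta)}}{2\delta}=(1+o(1))\sqrt{R(q)/12}.$$
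By (2), $\alpha_3\le(c_3+o(1))\tau$.

*Lower bound.* The derivative of $R$ has the sign of
$$3-10q-11q^2-14q^3-10q^4-6q^5.$$
So $R$ is maximal at some $q\in(\frac15,\frac14)$. Fix this $q$, and take $X=F(x,x,y)-\mu S(x)-\nu S(y)$ in Lemma A.3. Then $V=A$ and $\kappa\ge\frac49\delta^2$, and
$$\begin{aligned}W={}&3(\tfrac23-\mu)^2\zeta_0^2(\zeta_1+\zeta_2)+3(\mu-\tfrac13)^2\zeta_0\zeta_1^2+\tfrac23\zeta_0\zeta_1\zeta_2+3\nu^2\zeta_0\zeta_2^2\\&+\mu^2\zeta_1^3+\tfrac13\zeta_1^2\zeta_2+\nu^2\zeta_2^3 .\end{aligned}$$
The hypothesis holds with equality at $0$ and at $(q,\delta,\delta)$. At the other vertices, $q\le\delta$ gives these bounds.

| $\zeta$ | upper bound on $W/\delta^2$ |
|---|---|
| $(q,0,0)$ | $0$ |
| $(0,\delta,0)$ and $(0,0,\delta)$ | $\frac49\delta$ |
| $(0,\delta,\delta)$ | $\frac89\delta$ |
| $(q,\delta,0)$ | $\frac5{12}q+\frac49\delta$ |
| $(q,0,\delta)$ | $\frac56q+\frac14\delta$ |

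Each is at most $\frac49(\zeta_0+\zeta_1+\zeta_2)$. So w.h.p. some pair has $X\ge(\sqrt{A(1+\delta)}-o(1))\Omega$.

It remains to compare its two scores. By the choice of $\nu$, the difference $Y=S(x)-S(y)$ has normalized covariance $O(1/N)$ with $X$. For fixed $\varepsilon>0$, Lemma A.2 applied to $X\pm\varepsilon Y$ gives w.h.p., for all pairs,
$$X+\varepsilon|Y|\le\big(\sqrt{(A+2\varepsilon^2)(1+\delta)}+o(1)\big)\Omega.$$
Our pair therefore has $|Y|=O(\varepsilon)\Omega$. The numerator of $\alpha_3$ at $(x,x,y)$ is at least $X-|Y|$. Since $\varepsilon$ is arbitrary, $\alpha_3\ge(c_3-o(1))\tau$ w.h.p. ∎

## Appendix C: Proof of Theorem 3.2

The estimate of $S^*$ follows from (6). We may assume $\varepsilon<\frac14$, and it suffices to prove part 1 with $2\varepsilon$ in place of $\varepsilon$. Put $\delta_0=\varepsilon^2/12$.

### C.1 Part 1 for tuples with $0<\Delta(t)\le\delta_0N$

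We first show that w.h.p. all pairs with $D=d(x,y)\le\delta_0N$ satisfy
$$\tfrac12\big(S(x)+S(y)\big)\le S^*-(\tfrac14-\varepsilon)\omega D. \tag{7}$$
This is trivial for $D=0$. Otherwise let $\delta=D/N$. The left side has variance at most $\sigma_0^2(1+(1-\delta)^3)/2$. By (5), the level $L_0-(\frac14-\varepsilon)\omega D$ lies $z'$ standard deviations above zero, where
$$z'^2\ge z_0^2\big(1-(\tfrac12-2\varepsilon+o(1))\delta\big)\big(1+\tfrac32\delta\big)\ge z_0^2\big(1+(1+\varepsilon)\delta\big).$$
By (4) and (5), the expected number of pairs above this level is at most
$$\ell N^De^{-(1+\varepsilon)D(\ell-2)}\le\ell N^{-\varepsilon D/2}.$$
Summing over $D$ and using $L_0\le S^*$ proves (7).

Now let $J=F(t)-\frac13(S(x)+S(y)+S(z))$. If $J\le\varepsilon\omega\Delta(t)$, averaging (7) over the three pairs proves the claim. We show that tuples with larger $J$ are far from optimal.

Expansion gives
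$$J=-\tfrac16\sum_{u\in(x,y,z)}\ \sum_{v\in(x-y,\,y-z,\,z-x)}F(u,v,v).$$
Each term satisfies
$$\operatorname{Var}F(u,v,v)\le6N|v|^4,\qquad|\operatorname{Cov}(F(u,v,v),S(x))|\le6N\|v\|_1^2.$$
Write now $\delta=\Delta(t)/N$. The normalized variance of $J$ is then at most $\delta^2$. Its normalized covariance with $S(x)$ is at most $2\delta^2$ in absolute value.

At most $N^{(1+\delta_0)N}$ tuples have given distances. By Lemma A.2, w.h.p. all tuples under consideration satisfy $J\le2\delta_0\Omega$ and
$$S(x)+\varepsilon J/\delta\le\Omega\sqrt{(1+\varepsilon^2+4\varepsilon\delta_0)(1+\delta_0+o(1))}\le(1+\varepsilon^2/2+2\delta_0)\Omega.$$
The same holds for $y$ and $z$. If $J>\varepsilon\delta\Omega$, all three scores are thus at most $(1-\varepsilon^2/2+2\delta_0)\Omega$. It follows that
$$F(t)\le(1-2\delta_0)\Omega\le S^*-\omega\Delta(t).$$

### C.2 Part 1 for tuples with $\Delta(t)>\delta_0N$

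By (6), it suffices to show that w.h.p., uniformly in $t$,
$$F(t)/\Omega\le1-\frac{\Delta(t)}{12N}+o(1). \tag{8}$$
Let $a$ be the fraction of rows in which all three matchings agree. Let $b_i$ be the fraction in which the $i$-th differs and the other two agree. Put $b=b_1+b_2+b_3$ and $p=a+b$. Then $\Delta(t)=(3-2a-p)N$. At most $5^NN^{EN}$ tuples have these fractions, where $E=3-a-p$.

Let $C$ be the set of the $pN$ entries that lie in at least two of the matchings. Put
$$X_1=F(x\cap C,\,y\cap C,\,z\cap C),\qquad X_2=F(t)-X_1.$$
These variables use disjoint sets of weights, so they are independent. There are at most $5^NN^{pN}$ possibilities for $X_1$.

By Lemma A.1 the normalized variances of $F(t)$ and $X_1$ are $V+O(1/N)$ and $V_1+O(1/N)$, where
$$\begin{aligned}6V&=1+p^2+2a^2+2a^2p-2(1-a)s_2+2s_3,\\6V_1&=2ap^2+4a^2p+(5a+2b)s_2-2s_3.\end{aligned}$$
Here $s_2=\sum_{i<j}b_ib_j$ and $s_3=b_1b_2b_3$. Since $s_3\le bs_2\le(1-a)s_2$,
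$$6V\le1+p^2+2a^2+2a^2p,\qquad6V_1\ge2ap^2+4a^2p. \tag{9}$$

Choose $\frac13\le T_2\le T_1\le1$, depending on $a$, and let $\lambda=T_2/T_1$. Write
$$F(t)=(1-\lambda)X_1+(\lambda X_1+X_2).$$
Apply Lemma A.2 to $X_1$ and to $\lambda X_1+X_2$. Then use $\sqrt{uv}\le u/(2T)+Tv/2$, with $T=T_1$ and $T=T_2$ respectively. This gives
$$\frac{F(t)}\Omega\le\frac{V_1}{2T_1}+\frac{T_1p}2+\frac{V-V_1}{2T_2}+\frac{T_2(E-p)}2+o(1).$$
The right side is increasing in $V$ and nonincreasing in $V_1$, so we may substitute (9). Let $\Psi/12$ be the result, without the $o(1)$, minus $(9+2a+p)/12$. For (8) we need $\Psi\le0$ on $0\le a\le p\le1$.

- **Case $a\le\frac13$.** Take $T_1=T_2=\frac13$. Then
$$\Psi=3p^2-3p+6a^2(1+p)-4a\le12a^2-4a\le0.$$

- **Case $\frac13\le a\le\frac12$.** Take $T_1=T_2=\frac12$. Then
$$\Psi=2(1-p)^2+4a^2(1+p)-5a.$$
This is convex in each variable. At the corners of $[\frac13,\frac12]\times[\frac13,1]$ its values are $-\frac5{27}$, $-\frac5{18}$, $-\frac79$ and $-\frac12$.

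- **Case $a\ge\frac12$.** Take $T_1=a$ and $T_2=\frac12$. Then
$$\Psi=2+4(1-a)p^2+4a^2(1-p)+10ap-5a-7p.$$
This is convex in $p$. It equals $a-1$ at $p=1$ and $-2(1-a)^2(4a-1)$ at $p=a$.

This proves part 1.

### C.3 Part 2

Let $r$ be the largest multiple of three not exceeding $N^{3/4}$, and let $k=N-r$. Then
$$\ln\frac{Z_r}{Z_0}=\ln\frac{N!}{k!\,r!^2}=-(\tfrac12+o(1))r\ell.$$
Consequently
$$\frac{z_r}{z_0}=1-(\tfrac14+o(1))\frac rN,\qquad\frac{\sigma_r}{\sigma_0}=1-(\tfrac32+o(1))\frac rN,$$
and so
$$L_r=L_0-(\tfrac74+o(1))r\omega. \tag{10}$$

Fix a core $C$. For the $r^2$ entries $e$ in its unused rows and columns, the variables $g_e=F(C,C,e)$ are independent Gaussians of variance $2k(k-1)$. Split this array into $3\times3$ equal blocks and solve the linear assignment problem in each. The three cyclic block diagonals give disjoint completions $u_1,u_2,u_3$ of $C$. W.h.p. each has $g$-value
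$$(1+o(1))\,r\sqrt{2\ln r}\cdot\sqrt2N=(\tfrac12+o(1))r\omega.$$

The tuple $t=(C+u_1,C+u_2,C+u_3)$ has $\Delta(t)=3r$, and
$$F(t)-S(C)=\sum_iF(C,C,u_i)+\sum_{i<j}F(C,u_i,u_j)+F(u_1,u_2,u_3).$$
The last four terms use weights independent of the $g_e$. Their sum has conditional variance $O(Nr^2)$, so it is $o(r\omega)$ w.h.p. Hence, for a suitable $o(1)$, the event
$$B_C=\{F(t)-S(C)\ge(\tfrac32-o(1))r\omega\}$$
has probability $1-o(1)$. It involves no weight $w_h$ with $h\subset C$, so it is independent of $S(C)$.

Let $Y=\max\{F(t):\Delta(t)=3r\}$. By Lemma A.4 and (10),
$$\Pr\big(Y\ge L_0-(\tfrac14+o(1))r\omega\big)\ge e^{-11\sqrt N}.$$
Every $F(t)$ has variance at most $6N^3$. By concentration, $\mathbb EY$ lies at most $O(N^{7/4})$ below this level, and so does $Y$ w.h.p. Finally $r\omega\sim\sqrt{12\ell}\,N^{7/4}$, so this loss is $o(r\omega)$. With (6) we obtain
$$Y\ge S^*-(\tfrac1{12}+o(1))\,\omega\cdot3r .$$
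This proves Theorem 3.2, and with it the last limit in Theorem 3.1. ∎

## Appendix D: Proofs of Corollary 3.3 and Theorem 3.4

**Proof of Corollary 3.3.** The case $c=0$ follows from Theorem 3.2. Adding $c$ to the weights adds $cK(t)$ to $F(t)$, where $K(t)$ counts the $(e,f,g)\in x\times y\times z$ with $\{e,f,g\}\in H$.

An entry $e$ shares a row or column with exactly $2-y_e$ entries of $y$. Let $D\le\Delta(t)/2$ be the number of rows in which the matchings do not all agree. Inclusion–exclusion gives
$$K(t)\le N^3-N(3N+\Delta(t))+(3N+9D)-N\le K(u,u,u)-(N-\tfrac92)\Delta(t)$$
for any $u\in M$. So the added term is largest on homogeneous tuples. The last assertion follows from $|H|\le N^6$ and a union bound. ∎

**Proof of Theorem 3.4.** Choose $\sqrt2<\theta'<\theta$ and $\delta_1>0$ with $\theta'^2>2(1+\delta_1)$. We claim that for each fixed $u\in M$, w.h.p.
$$F(u,u,y-u)\le2\theta'N\sqrt\ell\;d(u,y)\qquad\text{for all }y\in M. \tag{11}$$

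Let $D=d(u,y)$. If $D\le\delta_1N$, Lemma A.1 bounds the variance by $4N^2D(1+\delta_1)$. The expected number of violations is then at most
$$\sum_{D\ge2}N^{D-\theta'^2D/(2+2\delta_1)}=o(1).$$
If $D>\delta_1N$, write the left side as $F(u,u,y\setminus u)-F(u,u,u\setminus y)$. The first term has variance at most $2N^2D$, so by Lemma A.2 it is at most $(2+o(1))N\sqrt\ell\,D$. The second has only $2^N$ possibilities and is uniformly $O(N^2)$ w.h.p. This proves (11).

By (2), $\alpha P(u,u,y)\ge2\theta N\sqrt\ell\,D$. So (11) makes $u$ the unique maximizer of $F_\alpha(\cdot,u,u)$. Part 1 follows from Markov's inequality.

For part 2, note that $G(\cdot,\mathbf 1,\mathbf 1)$ is constant on $M$. The first iterate $u$ is therefore determined by the $N^2$ linear forms $F(e,\mathbf 1,\mathbf 1)$ in $w$. Write $w=w'+w''$, where $w'$ is the orthogonal projection of $w$ onto the span of their coefficient vectors.

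Row and column permutations preserve this span and act transitively on $H$. Hence $\operatorname{Var}w'_h\le N^2/|H|=O(N^{-4})$, and w.h.p. $\max_h|w'_h|\le N^{-3/2}$. Thus $w'$ contributes $O(\sqrt N\,D)$ to the left side of (11). It contributes $O(N^{3/2})$ to $S(u)$ and to each $F(u,e,\mathbf 1)$.

The vector $w''$ is independent of $u$, and replacing $w$ by $w''$ does not increase the variance of any linear form. The proof of (11) used only upper bounds on variances, so it applies to $w''$ conditionally on $u$. Since $\theta'<\theta$, w.h.p. $u$ is again the unique maximizer of $F_\alpha(\cdot,u,u)$.

Likewise, the contributions of $w''$ to $S(u)$ and $F(u,e,\mathbf 1)$ have conditional variance at most $6N^3$. So w.h.p. all these quantities are at most $N^{8/5}$ in absolute value. For $y\ne u$ it follows that
$$F_\alpha(u,y,\mathbf 1)-F_\alpha(u,u,\mathbf 1)\le\Big(2N^{8/5}-\tfrac{4(n+2)}{27}\alpha\Big)d(u,y)<0.$$
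The second and third updates therefore also select $u$. No later update changes the tuple, and the algorithm returns $u$, with $|S(u)|\le N^{8/5}=o(S^*)$. ∎
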